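\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\e}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Efficient Gaussian compressed sensing cannot reach the information
dimension, assuming sparse-secret LWE is hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantized maximum a posteriori estimation (Q-MAP) and Lagrangian minimum entropy pursuit (L-MEP) recover a broad class of sources from Gaussian measurements at any sampling rate above the information dimension. Both search an exponentially large set. This paper shows that no efficient algorithm can replace them in general, assuming that learning with errors (LWE) with a $k$-sparse secret needs circuits whose size exponent grows with $k$. We exhibit one i.i.d.\ source of information dimension zero, with a law independent of the blocklength, that Q-MAP and L-MEP recover at every positive rate. Under the assumption, every polynomial-time decoder has non-vanishing error on this source at every rate below one, even if it knows the source law and the measurements are noiseless. The main step, under the same assumption, concerns noisy regression. For every rate $R<1$, exponent $c$ and tolerance, and every discrete Gaussian prior of large enough constant width, no circuit of size $n^c$ beats minimum-norm least squares by more than that tolerance. This holds at every noise level down to $n^{-c}$, and in particular at constant signal-to-noise ratio.
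\end{abstract}

\section{Introduction}

A vector $X^n$ drawn from a stationary source is to be estimated from $Y^m=AX^n$, where $A\in\R^{m\times n}$ has i.i.d.\ $\Nc(0,1)$ entries and $m<n$. Ideally, a recovery method would
\begin{enumerate}
\item[i)] succeed at the lowest possible sampling rate $m/n$, whatever the structure of the source, and
\item[ii)] run in polynomial time.
\end{enumerate}

The first goal has largely been met. Under mixing and regularity conditions, the lowest rate is the information dimension (ID) of the source \cite{WV,JP,GS}. It is attained by Q-MAP \cite{JM}, which knows the source law, and by L-MEP \cite{ZBD,JP}, which does not. Jalali \cite{J} explained this coincidence by showing that a linearization of the entropy term of L-MEP produces Q-MAP with data-dependent weights. That linearization was proposed as a step toward the second goal. However, the resulting optimization still ranges over exponentially many sequences, and the guarantee in \cite{JM} for its projected-gradient approximation needs more measurements.

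The two goals are compatible for memoryless sources if one may design the matrix, by spatial coupling \cite{KMSSZ,DJM}. For i.i.d.\ Gaussian matrices, statistical physics predicts a hard range of rates \cite{KMSSZ}, and the prediction has been proved for first-order methods \cite{CMW}. Such evidence is not conclusive. When the noise is extremely small, lattice reduction recovers integer signals from a single measurement \cite{GZ}, deep inside the predicted hard range.

This paper shows that the two goals are incompatible for Gaussian matrices, provided that LWE with sparse secrets is hard (Assumption~\ref{as}). Under that assumption we prove two results.
\begin{itemize}
\item For one explicit i.i.d.\ source, the information-theoretic threshold is $0$ and the polynomial-time threshold is $1$ (Theorem~\ref{thm:main}). The measurements are noiseless, and the decoder may read polynomially many of their digits.
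\item For a discrete Gaussian prior whose constant width is large enough in terms of $c$, least squares is essentially optimal among decoders of size $n^c$, at noise levels from $n^{-c}$ up to constant signal-to-noise ratio (Theorem~\ref{thm:noisy}).
\end{itemize}

The closest earlier results come from lattice cryptography. Micciancio and Peikert \cite{MP} proved hardness of LWE with small errors and few samples. Bruna, Regev, Song and Tang \cite{BRST} introduced continuous LWE. Gupte, Vafa and Vaikuntanathan \cite{GVV1} obtained it from sparse-secret LWE by lifting uniform coordinates to Gaussian ones, and we use their lifting. The same authors \cite{GVV2} proved lattice hardness of sparse regression for ill-conditioned designs, and for isotropic designs when the signal is not identifiable. Reductions from variants of planted clique \cite{BB} concern vanishing sparsity. In these works the parameters of the signal, or the ratio $m/n$, change with the dimension. We know of no earlier reduction that reaches a fixed i.i.d.\ prior, an i.i.d.\ Gaussian matrix and a fixed sampling rate.

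A fixed prior is difficult because approximation errors no longer vanish. The usual reductions treat a wide Gaussian as uniform modulo one. At constant width, this costs a constant per coordinate, and the simulated instance is at total variation distance nearly one from a true instance. A decoder is free to fail on it. Our reduction instead reproduces the law of each coordinate exactly.

Section~\ref{sec:back} recalls the algorithms and states the assumption. Section~\ref{sec:main} treats noiseless recovery, and Section~\ref{sec:noisy} treats noisy recovery and outlines the reduction. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} closes with open problems.

\section{Background}\label{sec:back}

\subsection{Notation}
We write $\log$ for the base-2 logarithm, $\T=\R/\Z$, and $[x]_b=2^{-b}\lfloor 2^bx\rfloor$. The $\Nc(0,s^2)$ density is $\varphi_s$, and $\theta_s(z)=\sum_{j\in\Z}\varphi_s(z+j)$. The discrete Gaussian law $\Dc_s$ gives mass $\varphi_s(x)/\theta_s(0)$ to $x\in\Z$. It is sub-Gaussian with variance proxy $s^2$. The orthogonal projection on a subspace $V$ is $P_V$, and $M|_V$ is the compression of a symmetric matrix $M$ to $V$. Total variation distance is abbreviated TV. The measurement model is
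\begin{equation}\label{eq:model}
Y^m=AX^n+\sigma Z^m,
\end{equation}
where $A$ and $Z^m$ have i.i.d.\ $\Nc(0,1)$ entries and $A,X^n,Z^m$ are independent. Constant signal-to-noise ratio means that $\sigma$ is a constant multiple of $\sqrt n$.

\subsection{Information dimension, Q-MAP and L-MEP}
The upper ID of a stationary process is $\lim_{\ell}\limsup_{b}H([X_{\ell+1}]_b\mid[X^\ell]_b)/b$, and the lower ID is defined with $\liminf$ \cite{JP}. An i.i.d.\ source has ID zero exactly when $H([X_1]_b)=o(b)$.

We need the algorithms only with memory order zero. Our sources have Gaussian tails, so we use the alphabet $\mathcal X_b=\{[x]_b:|x|\le\log n\}$. Each algorithm outputs a minimizer over $u^n\in\mathcal X_b^n$ of
\begin{equation}\label{eq:opt}
f(u^n)+\frac{\lambda}{n^2}\|Au^n-Y^m\|^2 .
\end{equation}
For L-MEP, $f(u^n)$ is the entropy $\hat H_0(u^n)$ of the empirical law of $u^n$. For Q-MAP, $f(u^n)=-\frac1n\sum_i\log q(u_i)$, where $q$ is the law of $[X_1]_b$. For the linearized algorithm of \cite[Theorem 4]{J}, $q$ is instead the empirical law of $[X^n]_b$.

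\subsection{Efficient decoders}
\begin{definition}
A decoder of size $n^c$ is a sequence of randomized Boolean circuits with at most $n^c$ gates. It reads the signs of the entries of $A$ and $Y^m$ and their binary digits in the places $2^i$, $|i|\le n^c$. It writes an estimate $\hat X^n$ in the same format.
\end{definition}
This covers every polynomial-time algorithm that reads its real inputs digit by digit. The circuits may depend arbitrarily on the source law, so both Bayesian and universal decoders are included.

\subsection{Learning with errors with a sparse secret}
Let $S$ be a uniformly random $k$-subset of $\{1,\dots,N\}$. An LWE sample \cite{Regev} with secret $S$ and noise $\beta$ is a pair $(a,t)\in\T^N\times\T$, with $a$ uniform and
\[
t=\sum_{j\in S}a_j+e \pmod 1,\qquad e\sim\Nc(0,\beta^2).
\]
Different samples share $S$ and are otherwise independent.

\begin{assumption}\label{as}
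For every $c\ge1$ there is $k\ge3$ such that, for all large $N$, no circuit of size $N^c$ distinguishes $N^c$ samples with $\beta=N^{-c}$ from uniform samples with advantage $N^{-c}$. The circuit may read the first $N^c$ digits of each number.
\end{assumption}

The algorithms known to us take time $N^{\Omega(k)}$, and the assumption asks only that the exponent be unbounded. It is the LWE counterpart of the conjectured hardness of learning sparse parities with noise \cite{Val,BGR}. For polylogarithmic sparsity and signed secrets, hardness follows from subexponential hardness of ordinary LWE \cite{GVV1}. For constant $k$ we know of no such derivation.

\section{From sampling rate to running time}\label{sec:main}

Q-MAP and L-MEP need the same number of measurements, so knowledge of the source does not lower the sampling rate. One might still hope that it lowers the cost of decoding.

\begin{question}\label{q1}
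Given the source law and noiseless Gaussian measurements at a rate above the ID, can a polynomial-time decoder always achieve vanishing error?
\end{question}

Let $p(j)$ be the largest power of two dividing $j$, and let $\mathcal J=\{j\ge1:p(j)\ge\log j\}$. Let $\mathbf X^\star$ be the i.i.d.\ source whose letters are distributed as
\begin{equation}\label{eq:source}
\sum_{j\in\mathcal J}2^{-j}D_j,\qquad D_j\sim\Dc_{p(j)^2}\ \text{independent}.
\end{equation}
The levels $j\in\mathcal J$ are sparse enough to give dimension zero. They are also close enough together that each wide level is masked by a finer one, however many digits are read.

Without a bound on running time, this source is easy to recover. The next proposition adapts the arguments of \cite{JP,J} to unbounded letters.

\begin{proposition}\label{prop}
The source $\mathbf X^\star$ is sub-Gaussian and has ID zero. For any i.i.d.\ source with these two properties and any $R,\e\in(0,1)$, there is $b_0$ such that the following holds. If $Rn\le m\le n$, $b_0\le b\le\frac12\log n$, $\lambda=4^b$ and $0\le\sigma\le2^{-b}\sqrt n$, then each of the three algorithms in \eqref{eq:opt} satisfies
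\[
\P\Big(\tfrac1{\sqrt n}\|\hat X^n-X^n\|\le2^{-(1-\e)b}\Big)\to1 .
\]
\end{proposition}

This includes the scaling $b\approx r\log\log n$, $\lambda\approx(\log n)^{2r}$ of \cite{J}. Our main result gives a conditional negative answer to Question~\ref{q1}.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as} holds. For all $R\in(0,1)$, $c\ge1$ and $\delta>0$ there is $\e>0$ with the following property. If $X^n$ is drawn from $\mathbf X^\star$, $m\le Rn$ and $Y^m=AX^n$, then every decoder of size $n^c$ satisfies
\[
\limsup_{n\to\infty}\P\Big(\tfrac1{\sqrt n}\|\hat X^n-X^n\|\le\e\Big)\le\delta .
\]
\end{theorem}

Section~\ref{pf:main} contains the proof. Matrix inversion succeeds when $m=n$, so under the assumption the polynomial-time threshold of $\mathbf X^\star$ is exactly one. In particular, at rates in $(0,1)$ and with $b\to\infty$ as in Proposition~\ref{prop}, no efficient method approximates the output of Q-MAP, L-MEP or the linearized algorithm with vanishing error on this source.

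An arbitrarily small perturbation transfers the hardness to any other source.

\begin{corollary}\label{cor}
Let $\mathbf X'$ be a stationary process of finite variance, independent of $\mathbf X^\star$, and let $\varrho>0$. Then $\mathbf X'+\varrho\mathbf X^\star$ has the same upper and lower IDs as $\mathbf X'$. Under Assumption~\ref{as}, the conclusion of Theorem~\ref{thm:main} holds for it, with $\e$ also depending on $\varrho$.
\end{corollary}

Proposition~\ref{prop} and Corollary~\ref{cor} are proved in Section~\ref{pf:easy}.

\section{Hardness with noisy measurements}\label{sec:noisy}

Theorem~\ref{thm:main} is derived from a result about a single level of \eqref{eq:source}.

\begin{question}
For a fixed discrete prior in the model \eqref{eq:model}, how much of the discrete structure can an efficient decoder exploit?
\end{question}

\begin{theorem}\label{thm:noisy}
Suppose that Assumption~\ref{as} holds. For all $R\in(0,1)$, $c\ge1$ and $\e\in(0,1-R)$ there is $s_0$ such that the following holds for every fixed $s\ge s_0$. If $X^n$ is i.i.d.\ $\Dc_s$, $m\le Rn$ and $n^{-c}\le\sigma\le n^c$, then every decoder of size $n^c$ satisfies
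\[
\limsup_{n\to\infty}\P\Big(\tfrac1n\|\hat X^n-X^n\|^2\le(1-R-\e)s^2\Big)\le\e .
\]
\end{theorem}

\begin{remark}
The constant $1-R$ is sharp. For $m=\lfloor Rn\rfloor$ and $\sigma\le\sqrt n$, the estimate $A^T(AA^T)^{-1}Y^m$ has mean square error at most $(1-R)s^2+R/(1-R)+o(1)$. By Proposition~\ref{prop}, Q-MAP has arbitrarily small error once $\sigma/\sqrt n$ is a small enough constant. Note that $s_0$ depends on $c$. This is why the source \eqref{eq:source} uses levels of unbounded width.
\end{remark}

Here is an outline of the reduction, which Section~\ref{pf:noisy} gives in full. It draws a vector $v\in\R^n$ and selects $n$ LWE samples with labels $t_i\approx-v_i$. It lifts their vectors $a$ to the rows of a real matrix $B$, with columns $B_j$. The unknown vector $\xi=\sum_{j\in S}B_j$ then makes $x=v+\xi$ nearly integral. If the kernel of $A$ contains all columns of $B$, then $Ax=Av$ is known, and a good estimate of $x$ reveals $S$.

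Three lemmas make this instance acceptable to an arbitrary decoder.
\begin{enumerate}
\item Lemma~\ref{lem:exact} chooses the lifts so that $x_i$, together with a Gaussian observation of it, has exactly the right law.
\item Lemma~\ref{lem:plant} compares a uniform kernel with one that contains $\xi$ and is orthogonal to a second, known vector. The comparison loses a factor $n^C$, with $C$ independent of $k$.
\item Lemma~\ref{lem:quiet} shows that the other directions spanned by $B$ barely change the law of the kernel.
\end{enumerate}

\section{Proofs}\label{sec:proofs}

Rows can be discarded, so in the lower bounds we take $m=\lfloor Rn\rfloor$. We drop length superscripts from vectors.

Reductions are described over the reals. They use arithmetic, standard one-dimensional sampling, and linear algebra on matrices that are well conditioned except with probability $e^{-\Omega(n)}$. Up to TV error $n^{-\omega(1)}$, the numbers they pass to a circuit have polynomially bounded marginal densities. Hence carrying a sufficient polynomial number of digits changes the digits that the circuit reads with probability $n^{-\omega(1)}$.

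Given a subspace $W$ of dimension $n-m$, \emph{drawing $A$ with kernel $W$} means setting $A=(GG^T)^{1/2}O$. Here $G$ is an $m\times n$ standard Gaussian matrix, and the rows of $O$ form an independent uniform orthonormal basis of $W^\perp$. If $W$ is uniform, then $A$ is standard Gaussian.

A density $F$ is a \emph{lifting density} if $\sum_{j\in\Z}F(z+j)=1$ for all $z$. The \emph{lift} of $a\in\T$ is the point $z\in a+\Z$ chosen with probability $F(z)$. The lift of a uniform point has density $F$. If $\sum_j|F'(z+j)|=O(1)$, the lifts of two points at distance $\Delta$ can be coupled to have the same displacement, except with probability $O(\Delta)$.

\subsection{An exact mixture of lifts}

\begin{lemma}\label{lem:exact}
Fix $k\ge3$ and $\alpha\in(0,1)$. Put $\eta=e^{-2\pi^2\gamma^2}$ and $\Gamma^2=k\gamma^2/\alpha$. For large $\gamma$ there are countably many functions $f_\iota:\R\to\R$ and $g_\iota:\R^2\to[0,\infty)$ such that
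\[
H(z,u,\mu)=\sum_\iota g_\iota(u,\mu)\prod_{j=1}^kf_\iota(z_j)
\]
has the following properties.
\begin{enumerate}
\item[(i)] Each $F_\iota=\varphi_\gamma f_\iota$ is a lifting density with mean $0$ and variance $\gamma^2$. Also, $\sup_\iota\|f_\iota-1\|_{C^1}\to0$ as $\gamma\to\infty$.
\item[(ii)] $\|H-1\|_{C^1}=O(\eta^{1/2})$.
\item[(iii)] Let $Z_1,\dots,Z_k\sim\Nc(0,\gamma^2)$ and $U\sim\Nc(0,(1-\alpha)\Gamma^2)$ be independent, and let $T=U+\sum_jZ_j$. Then $\E[H(Z,U,\mu)\mid T=t]=1$ whenever $t+\mu\in\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants may depend on $k$ and $\alpha$. For a series $f=\sum_\omega c_\omega e^{2\pi i\ip{\omega}{\cdot}}$ with arbitrary real frequencies, let $\|f\|_*=\sum_\omega|c_\omega|(1+\|\omega\|_1)$. This norm is complete and submultiplicative, and it controls the $C^1$ norm. Define $\nu_0,\varepsilon>0$ by
\[
\nu_0^2=\frac{1-\alpha}{2k},\qquad\varepsilon^k=\eta^{\nu_0^2/4}.
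\]

\emph{Step 1: admissible functions.}
Call $f$ admissible if $\varphi_\gamma f$ is a lifting density with mean $0$ and variance $\gamma^2$. Let $\Pi f(z)=\sum_j(\varphi_\gamma f)(z+j)$. By Poisson summation,
\[
\Pi e^{2\pi i\nu z}=\sum_{l\in\Z}\eta^{(l-\nu)^2}e^{2\pi ilz}.
\]
In particular $\Pi1=\theta_\gamma$ and $\|\theta_\gamma-1\|_*=O(\eta)$. For $\nu_0<|\nu|\le\frac12$, consider
\[
\tilde f_{\nu,\vartheta}(z)=1+2\varepsilon\cos(2\pi\nu z+\vartheta).
\]
Adding $(1-\Pi\tilde f_{\nu,\vartheta})/\theta_\gamma$, which has norm $O(\eta^{\nu_0^2})$, gives a function $f$ with $\Pi f=1$. Its moments $\E[(Z_1/\gamma)f(Z_1)]$ and $\E[(Z_1^2/\gamma^2-1)f(Z_1)]$ are $O(\gamma^2\eta^{\nu_0^2})$.

We cancel these moments with the functions $h-\Pi h/\theta_\gamma$, for $h(z)=\sin(z/\gamma)$ and $h(z)=\cos(z/\gamma)$. They have bounded norm and are annihilated by $\Pi$. Their matrix of moments tends to $\mathrm{diag}(e^{-1/2},-e^{-1/2})$. We obtain an admissible $f_{\nu,\vartheta}$ with $\|f_{\nu,\vartheta}-\tilde f_{\nu,\vartheta}\|_*=O(\eta^{\nu_0^2/2})$. Starting from the constant $1$ instead gives an admissible $f_0$ with $\|f_0-1\|_*=O(\eta)$. Put $H_0=\prod_jf_0(z_j)$.

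\emph{Step 2: conditioning.}
Conditioning on $T=t$ sends a character of $(z,u,\mu)$ to $e^{2\pi i(\nu t+\omega\mu)}$ times a factor in $(0,1]$. Here $\nu$ is a convex combination of the frequencies of $z_1,\dots,z_k,u$. Next replace $(\nu,\omega)$ by $(\nu-j,\omega-j)$, where $j$ is the integer nearest to $\nu$, with ties broken toward zero. This does not change values on $\{t+\mu\in\Z\}$. The composite operator $\mathsf E$ has norm at most $3$, and its outputs have $|\nu|\le\frac12$. It suffices to arrange that $\mathsf EH=1$.

\emph{Step 3: correcting one mode.}
For $\chi=\cos(2\pi(\nu t+\omega\mu)+\vartheta_0)$ with $|\nu|\le\frac12$, we construct $H_\chi$ with
\begin{equation}\label{eq:mode}
\|H_\chi\|_*=O(\eta^{-1/2})\|\chi\|_*,\qquad\|\mathsf EH_\chi-\chi\|_*\le\tfrac12\|\chi\|_* .
\end{equation}
If $|\nu|\le\nu_0$, take
\[
H_\chi=\eta^{-k\nu^2/(1-\alpha)}\cos\Big(2\pi\Big(\frac{\nu u}{1-\alpha}+\omega\mu\Big)+\vartheta_0\Big)H_0 .
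\]
Given $T=t$, we have $U\sim\Nc((1-\alpha)t,(1-\alpha)k\gamma^2)$. So with $1$ in place of $H_0$, the image would be exactly $\chi$. The prefactor is at most $\eta^{-1/2}$, so the error is $O(\eta^{1/2})\|\chi\|_*$.

If $|\nu|>\nu_0$, let $\mathrm{Av}$ average over the $2k+1$ angles $\vartheta=2\pi j/(2k+1)$, and take
\[
H_\chi=\varepsilon^{-k}\Big\{\mathrm{Av}\Big[\big(1+\cos(2\pi(\nu u+\omega\mu)+\vartheta_0-k\vartheta)\big)\prod_jf_{\nu,\vartheta}(z_j)\Big]-H_0\Big\}.
\]
First evaluate this with $\tilde f_{\nu,\vartheta}$ in place of $f_{\nu,\vartheta}$ and $1$ in place of $H_0$. The cosine selects the coefficients of $e^{\pm ik\vartheta}$ in the product, and contributes exactly $\chi(u+\sum_jz_j,\mu)$. After the constants cancel, the remaining terms are multiples of $e^{2\pi i\nu\ip{l}{z}}$ with $l\in\{0,\pm1\}^k\setminus\{0\}$ and $\sum_jl_j=0$. These characters are independent of $T$ and have mean at most $\eta^{2\nu_0^2}$. Restoring the admissible functions, the total error is $O(\varepsilon^{-k}\eta^{\nu_0^2/2})\|\chi\|_*=o(1)\|\chi\|_*$. This proves \eqref{eq:mode}.

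\emph{Step 4: iteration.}
Start from $H_0$, whose residual $1-\mathsf EH_0$ has norm $O(\eta)$. Write the current residual as $\sum_\chi a_\chi\chi$, with $a_\chi\ge0$ and with $\sum_\chi a_\chi\|\chi\|_*$ equal to its norm. Add $\sum_\chi a_\chi H_\chi$ to the current function. By \eqref{eq:mode}, the norm of the residual is at least halved.

The limit $H$ satisfies $\mathsf EH=1$ and $\|H-1\|_*=O(\eta^{1/2})$. The coefficient of $H_0$ in it is $1+O(\eta^{1/2})$, which is positive. All other products have nonnegative coefficients by construction.
\end{proof}

\subsection{Planting one vector in the kernel}

For $w\neq0$ and a small set $L$ of vectors, let $\Uc(w;L)$ be the uniform law on subspaces $W$ of dimension $n-m$ with $P_{w^\perp}L\subset W\subset w^\perp$. The next lemma uses the Kac--Rice method to plant a stationary point, in the spirit of \cite{FMM,Huang}. Here the comparison has to be accurate to a polynomial factor.

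\begin{lemma}\label{lem:plant}
Let $\zeta$ be a random element and let $g\sim\Nc(0,1)$ be independent of it. Let $\psi(\zeta,\cdot)$ be $C^1$, with derivative in $[-K,-1/K]$. Define $w$ and $\xi$ by $\xi=\psi(\zeta,w)$ and $w=\xi+g$, and let $\mathsf Q$ be the law of $(\zeta,w)$. Suppose that
\[
\E\xi^2=R,\qquad\E[w\xi]=0,\qquad\E e^{\xi^2/K}\le2 .
\]
Use the same letters for vectors of length $n$, with $\xi_i=\psi(\zeta_i,w_i)$. There are $C=C(R,K)$ and, for large $n$, a measure $\mathsf M\le n^C\mathsf Q^{\otimes n}$ of mass at most one with these properties.
\begin{enumerate}
\item[(i)] $\mathsf M$-almost everywhere, $0\le\ip w\xi\le\|w\|^2/n$, $\|w\|\le C\sqrt n$ and $|\,\|\xi\|^2-Rn|\le n^{2/3}$.
\item[(ii)] Let $W$ be a uniform subspace of dimension $n-m$, independent of the i.i.d.\ vector $\zeta$. For any measurable $\pi(\zeta,W)\in[0,1]$, let $\bar\pi(\zeta,w)$ be its average under $\Uc(w;\{\xi\})$. Then
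\[
\E\,\pi(\zeta,W)\le C\Big(\int\bar\pi\,d\mathsf M\Big)^{1/2}+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Constants depend only on $R$ and $K$. Let $V=W^\perp$, and let $\kappa$ be independent and uniform on $(0,1/n)$. On $V$, the map $w\mapsto P_V(\kappa w-\xi)$ is the gradient of a strongly convex function. It is therefore a diffeomorphism, with a unique zero $w$. At that zero,
\[
\ip w\xi=\kappa\|w\|^2,\qquad\xi^\perp:=\xi-\kappa w\in W .
\]
We take for $\mathsf M$ the law of $(\zeta,w)$, restricted to an event of probability $1-o(1)$ specified in Step 3.

\emph{Step 1: rough bounds.}
Let $z_i$ be the zero of $\psi(\zeta_i,\cdot)$ and let $z_i'=\psi(\zeta_i,0)$. Then $|z'_i|$ and $|z_i|$ agree within a factor $K$, and $\xi_i=-\bar d_i(w_i-z_i)$ with $\bar d_i\in[1/K,K]$. The relations $\ip w\xi\ge0$, $P_Ww=0$ and $P_V\xi^\perp=0$ give
\[
\frac{\|P_Vz'\|}{K+1}\le\|w\|\le K^2\|z\|,\qquad\frac{\|P_Wz\|}{K}\le\|\xi\|\le2K^3\|z\| .
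\]
The upper bounds also hold in $L^2(\mathsf Q)$, so $\E z_1^2\ge1/C$. Under $\mathsf Q$ we have $|z_1|\le|w_1|+K|\xi_1|$, so $z_1$ is sub-Gaussian. Since $z$ and $z'$ are independent of $W$, with probability $1-o(1)$,
\begin{equation}\label{eq:rough}
\|w\|/\sqrt n,\ \|\xi\|/\sqrt n\in[1/C,C].
\end{equation}

\emph{Step 2: the density.}
Fix $\zeta$. Put $d_i=-\partial_w\psi(\zeta_i,w_i)$, $\Lambda=\mathrm{diag}(d_i)$ and $\Delta=\det((\Lambda+\kappa I)|_V)$. Let $S_j$ be the area of the unit sphere of $\R^j$. On the set where $0<\ip w\xi<\|w\|^2/n$ and $\xi^\perp\ne0$, the law of $(w,W)$ is
\begin{equation}\label{eq:KR}
n\,\frac{S_mS_{n-m}}{S_nS_{n-1}}\,\|w\|^{m-n-1}\|\xi^\perp\|^{1-m}\,\Delta\ \,\Uc(w;\{\xi\})(dW)\,dw .
\end{equation}
To see this, take a continuous test function compactly supported in that set. By change of variables, its value at the zero is the limit of its integral over $V$ against $\Delta$ times a narrow Gaussian density evaluated at $P_V(\kappa w-\xi)$. Averaging over $V$ and $\kappa$ produces three factors.
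\begin{itemize}
\item Polar coordinates turn $\int_Vdw$ into $(S_m/S_n)\int_{\R^n}\|w\|^{m-n}dw$, with $V$ conditioned to contain $w$.
\item The component along $w$, integrated over $\kappa$, gives $n/\|w\|$.
\item The other components give the density at zero of a random $(m-1)$-dimensional projection of $\xi^\perp\in w^\perp$, which is $(S_{n-m}/S_{n-1})\|\xi^\perp\|^{1-m}$. They also condition $W$ to contain $\xi^\perp$.
\end{itemize}

Under $\Uc=\Uc(w;\{\xi\})$ we have $V=\R w\oplus V'$, with $V'$ uniform of dimension $m-1$ in $\{w,\xi\}^\perp$. Fischer's inequality and $\kappa\le1/n$ give $\Delta\le C\det(\Lambda|_{V'})$. Let $e_{m-1}$ denote the elementary symmetric polynomial. Averaging principal minors and using eigenvalue interlacing, we get for every $a>0$
\[
\E_\Uc\Delta\le C\frac{e_{m-1}(d)}{\binom{n-2}{m-1}}\le C\frac{a^{1-m}\prod_i(1+ad_i)}{\binom{n-2}{m-1}} .
\]
Let $a$ and $\rho$ range over a compact subset of $(0,\infty)$. By Stirling's formula, on \eqref{eq:rough} the density of $w$ is at most
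\[
n^C(2\pi e)^{-n/2}\Big(\frac m{a^2\|\xi\|^2}\Big)^{m/2}\Big(\frac{n-m}{\|w\|^2}\Big)^{(n-m)/2}\prod_i(1+ad_i).
\]
Let $\mathsf Q_{a,\rho}$ be the scalar law defined by $w=a\psi(\zeta,w)+\rho g$, so that $\mathsf Q_{1,1}=\mathsf Q$. Its density given $\zeta$ is $\varphi_\rho(w-a\xi)(1+ad)$. Put $I(x)=x-1-\ln x$. Because $\ip w\xi\ge0$, the law of $(\zeta,w)$ on \eqref{eq:rough} has density at most
\begin{equation}\label{eq:ratio}
n^C\exp\Big\{\frac m2I\Big(\frac{a^2\|\xi\|^2}{m\rho^2}\Big)+\frac{n-m}2I\Big(\frac{\|w\|^2}{(n-m)\rho^2}\Big)\Big\}
\end{equation}
with respect to $\mathsf Q_{a,\rho}^{\otimes n}$.

\emph{Step 3: locating the norms.}
Round the pair $(a,\rho)$ that makes both arguments of $I$ equal to one to a grid of mesh $1/n$. On \eqref{eq:rough} there are $O(n^2)$ possible results. On the event corresponding to each of them, \eqref{eq:ratio} is at most $n^C$.

Under $\mathsf Q_{a,\rho}$ both variables are bounded by $C(|z|+|g|)$, so they are uniformly sub-Gaussian. Apply Bernstein's inequality to the empirical means of $\xi_i^2$, $w_i^2$ and $w_i\xi_i$, with deviation $\delta=C_1\sqrt{\ln n/n}$ and $C_1$ large. A union bound shows that, with probability $1-o(1)$, the rounded pair satisfies
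\begin{equation}\label{eq:SE}
e_1:=\ip{w'}{\xi'}=O(\delta),\quad e_2:=a\|\xi'\|-\rho\sqrt R=O(\delta),\quad\|w'\|=\rho\sqrt{1-R}+O(\delta).
\end{equation}
In \eqref{eq:SE} and the next paragraph, norms are those of $L^2$. The scalar pairs $(w',\xi')$ and $(w,\xi)$ come from $\mathsf Q_{a,\rho}$ and $\mathsf Q$, and are built from the same $(\zeta,g)$.

We have $\ip g\xi=-R$, $\|w\|^2=1-R$ and $\ip g{\xi'}=(e_1-a\|\xi'\|^2)/\rho$. Put $u=\|w-w'\|$. Monotonicity of $\psi$ and Cauchy--Schwarz give
\begin{align*}
u^2/K&\le-\ip{w-w'}{\xi-\xi'}=\ip{\xi+g}{\xi'}+\ip{a\xi'+\rho g}{\xi}-e_1\\
&\le e_1(1/\rho-1)+e_2\big(\sqrt R-\|\xi'\|/\rho\big).
\end{align*}
Also $|\|\xi'\|-\sqrt R|\le Ku$, and $|\rho-1|\le C(u+\delta)$ by \eqref{eq:SE}. Hence $u^2\le C\delta(u+\delta)$. So $u=O(\delta)$ and $(a,\rho)=(1,1)+O(\delta)$.

Thus, with probability $1-o(1)$, both $\|\xi\|^2/m$ and $\|w\|^2/(n-m)$ are $1+O(\delta)$. This event defines $\mathsf M$ and gives (i). On it, \eqref{eq:ratio} at $(a,\rho)=(1,1)$ is at most $n^C$.

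\emph{Step 4: removing the determinant.}
By \eqref{eq:KR}, the law of $W$ given $(\zeta,w)$ has density $\Delta/\E_\Uc\Delta$ with respect to $\Uc$. As a function of the rotation in $SO(n-2)$ that generates $V'$, $\ln\Delta$ is $C\sqrt n$-Lipschitz in the Hilbert--Schmidt metric. An $\ell$-Lipschitz function on this group is sub-Gaussian with variance proxy $O(\ell^2/n)$ \cite{Meckes}. Therefore $\E_\Uc\Delta^2\le C(\E_\Uc\Delta)^2$. Cauchy--Schwarz and Jensen's inequality now give (ii).
\end{proof}

\subsection{Hiding further vectors in the kernel}

The next lemma is a second-moment estimate of the kind used for spiked Wishart models \cite{PWBM}.

\begin{lemma}\label{lem:quiet}
There are $a_0\in(0,1/8]$, $\varepsilon_0>0$ and $C$, depending only on $R$, such that the following holds for large $n$. Let $w\ne0$ and $|L|\le n^{1/8}$. Let $h$ have independent centered coordinates with densities between $(1-\varepsilon)\varphi_1$ and $(1+\varepsilon)\varphi_1$, where $\varepsilon\le\varepsilon_0$. Then
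\[
\mathrm{TV}\big(\E_h\,\Uc(w;L\cup\{h\}),\ \Uc(w;L)\big)\le C\varepsilon+Cn^{-a_0}.
\]
The term $C\varepsilon$ can be omitted if all coordinates have the same variance.
\end{lemma}

\begin{proof}
Let $E=(L\cup\{w\})^\perp$, $n'=\dim E$ and $l=n'-m+1$. Under $\Uc(w;L)$, the space $W\cap E$ is uniform of dimension $l$ in $E$, and it determines $W$. Put $\bar h=P_Eh$ and $v_i=\E h_i^2$. Condition $h$ on
\[
\|\bar h\|^2\ge\textstyle\sum_iv_i-n^{2/3},\qquad\|h-\bar h\|^2\le n^{1/4}.
\]
By the inequalities of Chebyshev and Markov, this costs $O(n^{-1/8})$ in TV.

The likelihood ratio is the average, over the unit sphere of $W\cap E$, of the density of $\bar h/\|\bar h\|$. Two independent uniform points of that sphere have a rotation-invariant joint law. Their cosine has density proportional to $(1-\rho^2)^{(l-3)/2}$, instead of $(1-\rho^2)^{(n'-3)/2}$. Hence
\[
1+\chi^2=c_n\E(1-\rho^2)^{-(m-1)/2},\qquad c_n=\sqrt{1-R}+O(n^{-7/8}),
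\]
where $\rho$ is the cosine between independent copies $\bar h,\bar h'$.

Put $T=\ip h{h'}/(\sum_iv_i^2)^{1/2}$ and $\varsigma^2=n\sum_iv_i^2/(\sum_iv_i)^2=1+O(\varepsilon^2)$. On the conditioning event,
\[
\sqrt n|\rho|\le\varsigma(1+Cn^{-1/3})(|T|+Cn^{-1/4}).
\]
Before conditioning, Bernstein's inequality gives $\P(|T|>y)\le2\exp\{-y^2/(2+Cy/\sqrt n)\}$. Fix $R<R_1<R_2<1$. For small $\rho_0$ and $\varepsilon_0$, the integrand is at most $e^{R_1n\rho^2/2}$ on $|\rho|\le\rho_0$, and $\P(\sqrt n|\rho|>y)\le Ce^{-R_2y^2/2}$ for $y\le\rho_0\sqrt n$. Let $y_n^2=\frac14\ln n$, and split the expectation into three ranges.

For $|\rho|>\rho_0$, dominate $h,h'$ by Gaussian vectors. The contribution is at most $C(1+\varepsilon)^{2n}e^{-l\rho_0^2/2}$, which is exponentially small if $\varepsilon_0$ is small.

For $y_n<\sqrt n|\rho|\le\rho_0\sqrt n$, the tail bound gives a contribution $O(n^{-(R_2-R_1)/8})$.

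For $\sqrt n|\rho|\le y_n$, the integrand is at most $1+O(n^{-1/5})$ times $\exp\{\frac R2\min(\varsigma^2T^2,y_n^2)\}$. This function of $T$ has total variation $O(n^{1/8})$. By the Berry--Esseen theorem, the contribution is at most $(1-R\varsigma^2)^{-1/2}+O(n^{-1/8})$.

Thus $\chi^2\le C(\varsigma^2-1)+Cn^{-2a_0}$ for some $a_0>0$. Finally, $\mathrm{TV}\le\sqrt{\chi^2}$, and $\varsigma=1$ when the variances agree.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noisy}}\label{pf:noisy}

For the moment let $k\ge3$ be arbitrary, and let $s$ be large in terms of $k,R,\e$. Suppose that a decoder achieves the stated error with probability above $\e$ for infinitely many $n$. We construct an LWE distinguisher whose exponents do not depend on $k$ or $s$. Set
\[
\alpha=1-\frac\e2,\quad k\gamma^2=(\alpha-R)s^2,\quad\tau^2=\frac{k\gamma^2}R,\quad\Gamma^2=\frac{k\gamma^2}\alpha,\quad N=\lfloor n^{a_0/2}\rfloor .
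\]
Then $\Gamma^{-2}=s^{-2}+\tau^{-2}$.

\emph{Step 1: smoothing the decoder.}
Put $\delta=n^{-c-2}$. On input $(A,y)$, run the decoder on $A'=\sqrt{1-\delta^2}A+\delta G$ and $y+\sigma Z$, with fresh Gaussian $G,Z$. The output law is $O(n^{c+2})$-Lipschitz in TV as a function of $(A,y)$, for the Euclidean norm on all entries. If $A$ is Gaussian and $y=AX$, this experiment is within TV distance $\E\|(A-A')X\|/\sigma=o(1)$ of \eqref{eq:model}.

Let $\pi(x,W)$ be the success probability of the smoothed decoder on $(A,Ax)$, with $A$ drawn with kernel $W$. For uniform $W$ independent of $X$, we have $\E\pi(X,W)\ge\e-o(1)$.

\emph{Step 2: the law of one coordinate.}
Take the functions of Lemma~\ref{lem:exact}. Draw $(r,\iota,u)$ with density
\begin{equation}\label{eq:known}
\theta_s(0)^{-1}\,\varphi_{\sqrt{s^2+\tau^2}}(r)\,\varphi_{\sqrt{1-\alpha}\,\Gamma}(u)\,g_\iota(u,\mu),\qquad\mu=Rr/\alpha .
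\end{equation}
Put $v=\mu+u$ and $w=r-v$. Draw $a\in\T^N$ uniformly subject to $\sum_{j\in S}a_j=-v$. Lift its coordinates independently with $F_\iota$, obtaining $z_1,\dots,z_N$. Put $\xi=\sum_{j\in S}z_j$ and $x=v+\xi\in\Z$.

Given $(r,\iota,u)$, the integer $x$ has mass function $F_\iota^{*k}(x-v)$. By Lemma~\ref{lem:exact}(iii), the joint density of $(x,r)$ is
\[
\theta_s(0)^{-1}\varphi_{\sqrt{s^2+\tau^2}}(r)\varphi_\Gamma(x-\mu)=\theta_s(0)^{-1}\varphi_s(x)\varphi_\tau(r-x).
\]
So \eqref{eq:known} has total mass one, $x\sim\Dc_s$, and $r=x+\tau g$ with $g\sim\Nc(0,1)$ independent of $x$. In particular $w=\xi+\tau g$.

Since $k\ge3$, the $z_j$ are pairwise independent with density $F_\iota$, given $(r,\iota,u)$. Therefore
\[
\E[w\xi]=0,\qquad\E\xi^2=k\gamma^2=R\tau^2 .
\]
Also $F_\iota^{*k}\le2\varphi_{\sqrt k\gamma}$, so $\xi/\tau$ is sub-Gaussian with an absolute constant.

We next write $\xi$ as a monotone function of $w$. Put $\xi=\alpha(x-\mu)+\sqrt{(1-\alpha)k}\,\gamma\,y$. By Lemma~\ref{lem:exact}(ii), the density of $y$ given $(x,r)$ is $\varphi_1(y)h(y,r)$, where $h$ is $C^1$ and $h-1$ and $\partial_rh$ are $O(\eta^{1/2})$, uniformly in $x$. Realize $y$ as the quantile of this density at a uniform variable $\upsilon$ independent of $(x,g)$. Since $\int\varphi_1\partial_rh=0$, we may integrate over the smaller Gaussian tail to get
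\[
|\partial_ry|=\frac{|\int_{-\infty}^y\varphi_1\partial_rh|}{\varphi_1(y)h(y,r)}=O(\eta^{1/2}).
\]
For fixed $\zeta=(x,\upsilon)$, it follows that $\partial_r\xi=-R+O(\gamma\eta^{1/2})$ and $\partial_rw=1-R+O(\gamma\eta^{1/2})$. Hence $\xi/\tau=\psi(\zeta,w/\tau)$, where the slope of $\psi$ tends uniformly to $-R/(1-R)$ as $s\to\infty$.

So Lemma~\ref{lem:plant} applies after division by $\tau$, with $K$ depending only on $R$. It gives $p_1=p_1(R,\e)>0$ and $C=C(R)$ such that
\begin{equation}\label{eq:p1}
\int\bar\pi\,d\mathsf M\ge2p_1,\qquad\mathsf M\le n^C\mathsf Q^{\otimes n}.
\end{equation}
The variables $(\zeta,w)$ carry the same information as $(x,r,v)$.

\emph{Step 3: an ideal experiment.}
Perform Step 2 independently for $i=1,\dots,n$, and use the lifted vectors as the rows of $B\in\R^{n\times N}$. Draw $W\sim\Uc(w;\{B_1,\dots,B_N\})$, and draw $A$ with kernel $W$. With $\kappa=\ip w\xi/\|w\|^2$ we have $\xi-\kappa w\in W$, so
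\[
Ax=A(v+\kappa w).
\]
Run the smoothed decoder on this input, and let $\hat e$ be the unit vector in the direction of $\hat X-v$.

Condition on $(x,r,v)$ and on the indices $\iota_i$, and relabel so that $S=\{1,\dots,k\}$. For $j<k$, put
\[
h^j=B_j-\frac{B_j+\dots+B_k}{k-j+1}.
\]
The vectors $\xi,h^1,\dots,h^{k-1},B_{k+1},\dots,B_N$ span the column space of $B$. Given its predecessors in this list, $h^j$ has independent coordinates, which are centered by exchangeability. By Lemma~\ref{lem:exact}(i), their densities are within a factor $1\pm\varepsilon_1$ of one centered Gaussian density, where $\varepsilon_1\to0$ as $s\to\infty$. The same holds for $B_j$ with $j>k$, whose coordinates moreover all have variance $\gamma^2$.

Remove the vectors from last to first with Lemma~\ref{lem:quiet}, until only $\xi$ remains. This shows that the law of $W$ is within
\[
Ck\varepsilon_1+CNn^{-a_0}\le p_1/2
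\]
of $\Uc(w;\{\xi\})$, for $s$ and then $n$ large. So the decoder succeeds with conditional probability at least $\bar\pi-p_1/2$.

\emph{Step 4: extracting the secret.}
Keep the conditioning, with $(\zeta,w)$ as in Lemma~\ref{lem:plant}(i). Put $\Theta=\gamma\sqrt{\e n/k}/8$. On success,
\[
\|(\hat X-v)-\xi\|^2\le(1-\e/2)k\gamma^2n,\qquad\|\xi\|^2=(1+o(1))k\gamma^2n .
\]
Hence $|\ip{\hat e}\xi|\ge4k\Theta$.

We claim that $|\ip{\hat e}{B_j-\xi/k}|\le\Theta$ for all $j\le k$, except with probability $o(1)$. The conditional law of $(B_1,\dots,B_k)$ is at most $(1+\varepsilon_1)^n$ times that of independent $\Nc(0,\gamma^2I)$ vectors conditioned to have sum $\xi$. Work under the latter law, and condition on $L=\mathrm{span}(w,\xi,B_{k+1},\dots,B_N)$.

The vector $B_j-\xi/k$ is then an isotropic Gaussian. Given $W$, its component in $L^\perp$ is rotation invariant in $W\cap L^\perp$, a space of dimension $(1-R-o(1))n$, and is independent of $\hat e$. Its other component lies in $L$, which has dimension $o(n)$. Gaussian and spherical tail bounds show that the claim fails with probability at most $e^{-c_1n}$, where $c_1=c_1(k,R,\e)>0$. Taking $s$ so large that $\varepsilon_1<c_1/2$ proves the claim.

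Thus, with conditional probability at least $\bar\pi-p_1/2-o(1)$,
\begin{equation}\label{eq:win}
|\ip{\hat e}{B_j}|\ge3\Theta\quad\text{for all }j\in S .
\end{equation}

The scalar $\kappa$ is unknown, so replace it by a random multiple $\hat\kappa$ of $n^{-c-5}$ in $[0,1/n]$. With probability at least $n^{-c-5}$, the guess is within $n^{-c-5}$ of $\kappa$. In that case the conditional output law changes by $o(1)$, by Step 1. Now integrate against $\mathsf M$ and use \eqref{eq:p1}. With the guessed scalar, \eqref{eq:win} has unconditional probability at least $p_1n^{-C-c-5}\ge n^{-C_2}$, where $C_2=C_2(R,c)$.

\emph{Step 5: the distinguisher.}
Put $C_3=C_2+c+10$, and suppose that $\beta\le n^{-C_3-1}$. Draw $(r_i,\iota_i,u_i)$ from \eqref{eq:known}. For each $i$, scan $n^{C_3+1}$ fresh samples and select the first whose label is within $n^{-C_3}$ of $-v_i$. Lift the selected vectors to form $B$, and continue as above with the input $(A,A(v+\hat\kappa w))$.

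Suppose that the samples are LWE samples, and fix $j_0\in S$. In each sample, the label, the noise and $(a_j)_{j\ne j_0}$ are independent. The selection looks only at the label. Hence, except with exponentially small probability, moving $a_{j_0}$ by at most $2n^{-C_3}$ turns each selected sample into an ideal one. The actual and ideal matrices $B$ can therefore be coupled to differ only in column $j_0$, by at most $2n^{-C_3}$ per entry, except with probability $O(n^{1-C_3})$.

Given the variables \eqref{eq:known}, the rows of the ideal $B$ are independent, centered and sub-Gaussian, with covariance $\gamma^2I$. As $N=o(n)$, a standard net argument \cite{Ver} places the singular values of $B$ and $P_{w^\perp}B$ in $[\frac12\gamma\sqrt n,2\gamma\sqrt n]$, except with probability $e^{-\Omega(n)}$. Outside an event of the same order, $\|v\|,\|w\|\le n$ and $\|A\|\le3\sqrt n$.

The two kernels can then be coupled by a rotation within $O(n^{-C_3})$ of the identity. The two decoder inputs differ by $O(n^{2-C_3})$. By Step 1, the outputs can be made to agree except with probability $O(n^{c+4-C_3})=o(n^{-C_2})$.

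Form the list $\{j:|\ip{\hat e}{B_j}|\ge2\Theta\}$. By \eqref{eq:win} and the bound on $\|B\|$, with probability at least $\frac12n^{-C_2}$ it contains $S$ and has at most $65k/\e$ elements. Reject if it is longer. Otherwise accept if some $k$-subset of it predicts the labels of $n$ fresh samples to within $1/4$. The true secret passes with overwhelming probability, while uniform samples are accepted with probability $O(2^{-n})$.

By averaging, the values $(r_i,\iota_i,u_i)$ can be fixed in the circuit. So can tables of the densities $F_{\iota_i}$ on $[-n,n]$, with mesh $n^{-C_3}$. For large $n$ the circuit has size at most $n^{C_4}$, with $C_4=C_4(R,c)$, and advantage at least $\frac14n^{-C_2}$.

Finally, choose $c'=c'(R,c)$ so that $N^{c'}\ge n^{C_3+C_4+3}$ for large $n$. Let $k$ be given by Assumption~\ref{as} for $c'$, and choose $s_0$ for this $k$. For $s\ge s_0$, the distinguisher contradicts the assumption. \hfill$\square$

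\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

We first show that a level of growing width, masked by a little Gaussian noise, itself looks Gaussian. At such widths the usual approximations suffice. The lemma combines the lifting of \cite{GVV1} with the convolution sampler of \cite{Pei}.

\begin{lemma}\label{lem:flood}
Suppose that Assumption~\ref{as} holds, and fix $R\in(0,1)$ and $c\ge1$. Let $n$ be large, $(\log n)^2\le s\le n^c$ and $\sigma=n^{-c}$. Let $D$ be i.i.d.\ $\Dc_s$, and let $A,G,G'$ be standard Gaussian, all independent. Then no circuit of size $n^c$, reading digits as a decoder does, distinguishes $(A,A(D+\sigma G))$ from $(A,A(sG'+\sigma G))$ with advantage $n^{-c}$.
\end{lemma}

\begin{proof}
Take $n$ samples in dimension $N=n-m$, with label vector $t$. Put $\rho=s/\sqrt2$. Draw $\mathsf b\sim\mathrm{Beta}(\frac{n-m}2,\frac m2)$, and put $\gamma=\rho\sqrt{\mathsf b/k}$. Except with probability $e^{-\Omega(n)}$, we have $\gamma\ge\log n$, so that $\theta_\gamma$ and $\theta_\rho$ are $1+n^{-\omega(1)}$.

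Lift the sample vectors with $\varphi_\gamma/\theta_\gamma$ to form $B$. Up to TV error $n^{-\omega(1)}$, its entries are i.i.d.\ $\Nc(0,\gamma^2)$ given $\mathsf b$. Let $W$ be its column space, and draw $A$ with kernel $W$. Draw $v_1\sim\Nc(0,\rho^2P_{W^\perp})$, and let $v_2$ be the lift of $-t-v_1$ with $\varphi_\rho/\theta_\rho$. Output
\[
\big(A,\ A(v_1+v_2+\sigma G)\big).
\]

If the labels are uniform, then $v_2$ is independent of $(A,v_1)$ and nearly $\Nc(0,\rho^2I)$. The output is within $n^{-\omega(1)}$ of the second law.

For LWE samples, $t=\xi+e$ modulo one, with $\xi=\sum_{j\in S}B_j\in W$. The pair $(W,\xi)$ is rotation invariant, and $\|\xi\|^2\sim\rho^2\mathsf b\chi_n^2\sim\rho^2\chi^2_{n-m}$. So $\xi\sim\Nc(0,\rho^2P_W)$ given $W$. Thus $\xi'=\xi+v_1$ is $\Nc(0,\rho^2I)$ and independent of $A$, and $A\xi'=Av_1$.

If $e=0$, the vector $\xi'+v_2$ is integral and independent of $A$. Its coordinates are independent, with mass function
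\[
\int\varphi_\rho(z)\varphi_\rho(x-z)\theta_\rho(z)^{-1}dz=(1+n^{-\omega(1)})\varphi_s(x).
\]
For general $e$, couple the lifts so that $v_2$ is shifted by $-e$, and absorb the shift in $\sigma G$. The output is within $O(n\beta/\sigma)+n^{-\omega(1)}$ of the first law. The exponents of the construction do not depend on $k$, so Assumption~\ref{as} with a large exponent completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\delta<1-R$. Write $X=\sum_{j\in\mathcal J}2^{-j}D_j$, with $D_j\in\Z^n$. Let $p$ be the power of two in $[(c+2)\log n,2(c+2)\log n)$, and let $J$ be the least multiple of $p$ above $2n^c$. Every multiple $j\le J$ of $p$ has $p(j)\ge p\ge\log j$. It therefore lies in $\mathcal J$, and its width $p(j)^2$ is between $(\log n)^2$ and $J^2$.

Let $X_{<p}$ be the sum of the levels below $p$, and let
\[
\mathcal E=\{\|\hat X-X_{<p}\|\le2\e\sqrt n\}.
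\]
Since $\E\|X-X_{<p}\|^2=o(n)$, it suffices to bound $\P(\mathcal E)$.

First replace all levels $j\ge J$ by $2^{-J}G_J$, with $G_J$ standard Gaussian. With high probability this changes $Y$ by at most $2^{-J}n^{O(1)}$. Given $X$, each $Y_i$ is $\Nc(0,\|X\|^2)$, and $\|X\|\ge1$ with high probability. So the digits read by the decoder change with probability $o(1)$.

Next, for $j=J-p,J-2p,\dots,p$ in turn, replace $D_j$ by $p(j)^2G_j$. When level $j$ is treated, level $j+p$ is already Gaussian, with standard deviation at least $2^{-j}n^{-2(c+2)}$. A distinguisher can sample all the other terms, run the decoder and test $\mathcal E$, since $\mathcal E$ does not involve $D_j$. By Lemma~\ref{lem:flood} with a large exponent, each replacement changes $\P(\mathcal E)$ by at most $n^{-c-2}$. The total change is $o(1)$.

Fix a power of two $j_0$, which belongs to $\mathcal J$, and put $\sigma=n^{-2(c+2)}$. For large $n$, the modified signal is $2^{-j_0}(D_{j_0}+\sigma G)$ plus independent terms that can be sampled.

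Given $(A,AD_{j_0}+\sigma Z)$, add noise with covariance $\sigma^2(AA^T-I)$. This matrix is positive definite except with probability $e^{-\Omega(n)}$, and the result has the law of $(A,A(D_{j_0}+\sigma G))$. Multiply the measurements by $2^{-j_0}$, add the measurements of the other terms, and run the decoder. Subtract from its output the levels below $p$ other than $j_0$, and multiply by $2^{j_0}$. On $\mathcal E$, this estimates $D_{j_0}$ to within $2^{j_0+1}\e\sqrt n$.

The new decoder has size $n^{c'}$, where $c'\ge2(c+2)$ does not depend on $j_0$. Choose $j_0$ so that $s=j_0^2$ satisfies $s\ge s_0(R,c',\delta)$ and $(1-R-\delta)s^2\ge4$. Put $\e=2^{-j_0}$. Theorem~\ref{thm:noisy} gives $\limsup\P(\mathcal E)\le\delta$.
\end{proof}

\subsection{Proofs of Proposition \ref{prop} and Corollary \ref{cor}}\label{pf:easy}

\begin{proof}[Proof of Proposition~\ref{prop}]
The variable \eqref{eq:source} is sub-Gaussian because $\sum_j4^{-j}j^4<\infty$. Its $b$-bit quantization is determined by $(D_j)_{j\le b}$ and the integer part of $2^b\sum_{j>b}2^{-j}D_j$. This integer has second moment $O(b^4)$, and hence entropy $O(\log b)$.

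We have $H(D_j)=O(1+\log p(j))$. The levels $j\le\sqrt b$ contribute $O(\sqrt b\log b)$. The remaining levels have $p(j)\ge\frac12\log b$, and at most $b/p$ of them have $p(j)=p$. They contribute $O(b\log\log b/\log b)$. So the ID is zero.

For the second statement, fix $\delta\in(0,1)$. Each of the three costs satisfies $f\ge\hat H_0$, which is the linearization inequality of \cite{J}. With probability tending to one, $[X]_b\in\mathcal X_b^n$, $\|A[X]_b-Y\|\le5n2^{-b}$, and $f([X]_b)\le H([X_1]_b)+1$. For Q-MAP the last bound is Chebyshev's inequality, since $\log q([X_1]_b)$ has second moment $O(\log^2n)$ on $\mathcal X_b$. The other two costs are no larger at $[X]_b$.

For large $b_0$, the minimum of \eqref{eq:opt} is thus at most $\delta b$. Consequently, with high probability,
\[
\hat H_0(\hat X)\le\delta b,\qquad\|A(\hat X-X)\|\le(\sqrt b+2)n2^{-b}.
\]
By the method of types, at most $2^{\delta bn+o(n)}$ sequences satisfy the first bound. For fixed $z\neq0$, we have $\P(\|Az\|\le t\sqrt m\|z\|)\le(\sqrt e\,t)^m$. A union bound with $t=2^{-2\delta b/R}$ gives
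\[
\tfrac1{\sqrt n}\|\hat X-X\|\le(\sqrt b+2)R^{-1/2}\,2^{-b+2\delta b/R}
\]
with high probability. Take $\delta=\e R/4$ and $b_0$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For each fixed $\ell$, adding $\varrho\mathbf X^\star$ changes the entropy of $\ell$ quantized letters by at most $\ell(H([\varrho X^\star_1]_b)+1)=o(b)$. So the IDs agree.

Given a decoder for the sum, fix in the circuit a realization $x'$ of $X'^n$, with $\|x'\|\le n$, whose conditional success probability is at least the average minus $o(1)$. On input $(A,y)$, run the decoder on $(A,Ax'+\varrho y)$, subtract $x'$ and divide by $\varrho$. This is a polynomial-size decoder for $\mathbf X^\star$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Conclusion}\label{sec:concl}

Q-MAP and L-MEP show that the information dimension governs recovery from Gaussian measurements when computation is free. We have shown that, if sparse-secret LWE is hard, it gives no general guarantee for efficient recovery. A fixed memoryless source can have dimension zero and still require sampling rate one. Neither knowledge of the source law nor noiseless measurements remove the gap.

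Several questions remain. Our priors are unbounded and built from wide discrete Gaussians, and the proof does not cover the Bernoulli--Gaussian or binary priors. The error bound in Theorem~\ref{thm:main} and the width in Theorem~\ref{thm:noisy} depend on the exponent of the decoder. It would also be valuable to replace Assumption~\ref{as} by worst-case hardness of lattice problems.

\end{document}
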